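\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof that Generalized Smoothness Characterizes\\
Online Learnability under Distributional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in learning theory is how far the independence of the data can
be relaxed while every VC class remains learnable. Blanchard, Shetty and Rakhlin
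answered it for adversaries that adaptively pick their distributions from a
family $\Ucal$: consistency on thresholds, uniformly sublinear regret on all VC
classes, and \emph{generalized smoothness} of $\Ucal$ are equivalent. We give a
short, self-contained proof of this theorem. For sufficiency, we count subsets
of rounds in expectation. This count replaces the coupling lemma, the covering
number bound and the uniform deviation inequality of the usual analysis. For
necessity, we run one random binary search on a greedily chosen sequence of
distributions. The only learning-theoretic results we use are the Sauer--Shelah
lemma and the regret bound of Hedge.
\end{abstract}

\section{Introduction}

What can be learned depends on how the data are produced. With independent
samples from one distribution, finite VC dimension suffices \cite{VC71}. With
arbitrary sequences one needs finite Littlestone dimension \cite{Lit88,BPS09},
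which already fails for thresholds on an interval.

Between these two models lies the \emph{distributionally constrained} adversary
of \cite{RST11}. It may react to the past, but must draw each instance from a
member of a fixed family $\Ucal$. If the members of $\Ucal$ have uniformly
bounded densities with respect to one measure $\mu_0$, the adversary is called
\emph{smooth}, and all VC classes are learnable \cite{HRS24,BDGR22}. The same
holds under suitable $f$-divergence constraints \cite{BP23}, and indeed whenever
sets of small $\mu_0$-measure are uniformly small for $\Ucal$ \cite{BK25}.
Blanchard, Shetty and Rakhlin \cite[Theorem~3]{BSR26} proved that this last
condition, generalized smoothness, is also necessary, even for consistency on
thresholds.

Their proof of necessity passes through continuous submeasures and builds a hard
target recursively from the learner's prediction probabilities. For sufficiency
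they cite \cite{BK25}, and also give reductions to known results for smooth
adversaries \cite{Bla25,HRS24}. The shortest complete route that we know, that
of \cite[Theorem~10]{BSR26}, runs Hedge on a cover of the class. It needs a
covering number bound, a reduction to a smooth process, the coupling of that
process with a larger independent sample \cite[Theorem~2.1]{HRS24}, and a
uniform deviation inequality for that sample. Subsequent work
\cite{CY26,VBRS26} also relies on the coupling to control covers along an
adaptive sequence. This suggests a question:
\begin{quote}
\emph{Can the characterization be proved directly from the definitions, without
the machinery of smoothed online learning?}
\end{quote}

\subsection{Our Contribution.}

We give such a proof (Theorem~\ref{thm:main}), with two short lemmas for each
direction. The upper bound allows adaptive adversaries, arbitrary labels and a
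comparator chosen in hindsight. The lower bound uses only oblivious adversaries
with a fixed target.

The main new step is in the proof of sufficiency. Keep one hypothesis for each
labeling of a suitable set of $N$ points. If some hypothesis differs from its
representative on $D$ rounds, then it also differs from it on each of the $2^D$
subsets of those rounds. It is therefore enough to bound the \emph{expected
number} of such subsets. For a fixed subset, adaptivity costs one density factor
per round, and symmetry gives a probability small enough to pay for these
factors. The ingredients have precedents. Hedge on a cover is the algorithm of
\cite{HRS20,HRS24}, covers built from a sample appear for instance in
\cite{ABM19}, and large densities are truncated in \cite{BP23,BSR26}. The
symmetry argument is the double sampling of \cite{VC71,HW87}, with unequal
sample sizes as in \cite{KPW92}. Counting subsets is a known way to prove
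Chernoff-type bounds \cite{SSS95}. To our knowledge, these ideas have not
previously been combined to replace the coupling lemma.

For necessity, we keep two ideas of \cite{BSR26}: choosing distributions
greedily, and ordering sets like the rationals to allow the binary search of
\cite{Lit88}. The greedy step is a form of the classical control measure
argument of Bartle, Dunford and Schwartz \cite{BDS55}. Our observation is that
the inequality it produces already limits what earlier samples reveal about the
current step of the search. We can thus skip submeasures and use plain bisection
toward a uniformly random threshold, with no reference to the learner. Passing
from a random target to a fixed one by Fatou's lemma is standard; see
\cite{BHMvY21}.

\section{Preliminaries}\label{sec:prelims}

Let $\Xcal$ be a separable measurable space, that is, one with a countably
generated $\sigma$-algebra, and let $\Ucal$ be a nonempty family of probability
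distributions on it. A function class $\Fcal$ is a nonempty set of measurable
maps $\Xcal\to\{0,1\}$. Its VC dimension is the largest size of a set on which
it realizes every labeling.

In round $t$, the adversary picks $\mu_t\in\Ucal$ and the learner picks a
possibly random classifier $f_t$, both as a function of the past. An instance
$x_t\sim\mu_t$ is drawn, the adversary labels it with $y_t\in\{0,1\}$, and the
learner observes $(x_t,y_t)$. As usual, the adversary does not see the learner's
random choice for the current round. The regret of an algorithm against an
adversary is
\[
\Reg_T=\Ebb\left[\sum_{t=1}^T\one[f_t(x_t)\ne y_t]
-\inf_{f\in\Fcal}\sum_{t=1}^T\one[f(x_t)\ne y_t]\right].
\]
For this to be defined, the infimum should be a measurable function of the data.
Equivalently, the tuples on which $\Fcal$ realizes any given labeling should
form a measurable set. All function classes are understood to have this
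property, and we need no further regularity.

The next three definitions follow \cite{BSR26}.

\begin{definition}[Generalized thresholds]\label{def:thresholds}
A generalized threshold class consists of indicators of initial segments of one
total preorder on $\Xcal$. Such a class has VC dimension at most one.
\end{definition}

We allow segments with no greatest element, as the proof in \cite{BSR26} does,
although the definition displayed there omits them.
Appendix~\ref{app:thresholds} shows that they must be allowed when $\Xcal=\Nbb$,
and that our proof covers both conventions on every uncountable standard Borel
space.

\begin{definition}[Learnability]
The family $\Ucal$ is \emph{weakly threshold learnable} if every generalized
threshold class $\Fcal$ has an algorithm that makes $o(T)$ expected mistakes in
$T$ rounds against each adversary whose labels are consistent with a member of
$\Fcal$. The rate may depend on the adversary.

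It is \emph{strongly VC learnable} if for all $\epsilon>0$ and $d<\infty$ there
is $m_\Ucal(\epsilon,d)$ such that every class of VC dimension $d$ has an
algorithm with $\Reg_T\le\epsilon T$ for all adversaries and all
$T\ge m_\Ucal(\epsilon,d)$.
\end{definition}

\begin{definition}[Generalized smoothness]
Let $\mu_0$ be a probability measure, and let $\rho:[0,1]\to[0,\infty)$ be
non-decreasing with $\rho(u)\to0$ as $u\to0$. The family $\Ucal$ is
\emph{$(\mu_0,\rho)$-generalized smooth} if $\mu(A)\le\rho(\mu_0(A))$ for all
$\mu\in\Ucal$ and all measurable $A$. It is \emph{generalized smooth} if such a
pair $(\mu_0,\rho)$ exists.
\end{definition}

Besides basic measure theory, we use two textbook facts.

\paragraph{Sauer--Shelah lemma \cite{Sau72,She72}.}
A class of VC dimension $d$ realizes at most $(n+1)^d$ labelings of any $n$
points.

\paragraph{Hedge \cite[Theorem~2.2]{CL06}.}
Fix a finite class $\Hcal$ and a horizon $T$, and let
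$\eta=\sqrt{8\ln|\Hcal|/T}$. In round $t$, Hedge plays $h\in\Hcal$ with
probability proportional to $\exp(-\eta\sum_{s<t}\one[h(x_s)\ne y_s])$. On every
data sequence of length at most $T$, the sum of its mistake probabilities
exceeds the number of mistakes of the best $h\in\Hcal$ by at most
$\sqrt{(T/2)\ln|\Hcal|}$.

\section{Learnability and Generalized Smoothness}\label{sec:characterization}

If generalized smoothness fails, we can keep finding sets that are large for a
new distribution and very small for all the earlier ones.

\begin{lemma}\label{lem:greedy}
If $\Ucal$ is not generalized smooth, there are $\epsilon>0$, distributions
$\nu_1,\nu_2,\ldots\in\Ucal$ and measurable sets $A_1,A_2,\ldots$ such that
\begin{equation}\label{eq:greedy}
\nu_n(A_n)>\epsilon\qquad\text{and}\qquad
\sum_{i<n}\nu_i(A_n)\le2^{-n}\qquad\text{for all }n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Call a finite measure $\lambda$ an \emph{$\epsilon$-control} if $\lambda(A)\le1$
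implies $\mu(A)\le\epsilon$ for all $\mu\in\Ucal$. Suppose there is a
$2^{-j}$-control $\lambda_j$ for every $j\ge1$. Taking $A=\Xcal$ shows that
$\lambda_j(\Xcal)>1$, so we may define
\[
\mu_0=\sum_{j\ge1}\frac{2^{-j}\lambda_j}{\lambda_j(\Xcal)},\qquad
\rho(u)=\sup\{\mu(A):\mu\in\Ucal,\ \mu_0(A)\le u\}.
\]
Then $\rho(u)\le2^{-j}$ for $u\le2^{-j}/\lambda_j(\Xcal)$, so $\Ucal$ is
$(\mu_0,\rho)$-generalized smooth, a contradiction. Hence for some $\epsilon>0$
there is no $\epsilon$-control. For $n=1,2,\ldots$, let $(\nu_n,A_n)$ witness
that $2^n\sum_{i<n}\nu_i$ is not one.
\end{proof}

We now run a binary search on these sets. The first inequality in
\eqref{eq:greedy} lets the adversary ask for a new bit of the threshold in each
round. The second keeps earlier samples from giving that bit away.

\begin{lemma}\label{lem:search}
Suppose that \eqref{eq:greedy} holds. There is a generalized threshold class
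$\{f_\theta:\theta\in[0,1]\}$ and, for each non-dyadic $\theta$, an oblivious
adversary with labels $y_t=f_\theta(x_t)$, with the following property. For any
algorithm and any $T$, the expected number $M_T(\theta)$ of mistakes in $T$
rounds against this adversary satisfies
\[
\int_0^1M_T(\theta)\,d\theta\ge\frac{\epsilon T}{2}-1.
\]
\end{lemma}

\begin{proof}
List the dyadic rationals of $(0,1)$ in order of denominator:
$(q_1,q_2,\ldots)=(\frac12,\frac14,\frac34,\frac18,\ldots)$. Set $\phi(x)=q_n$
if $n$ is the largest index with $x\in A_n$, and $\phi(x)=0$ if $x$ lies in none
or in infinitely many of the $A_n$. The map $\phi$ is measurable, and the
functions $f_\theta(x)=\one[\phi(x)\le\theta]$ are generalized thresholds for
the preorder $\phi(x)\le\phi(x')$.

Let $\theta=\sum_{t\ge1}b_t2^{-t}$ for independent fair bits $b_t$. Then
$\theta$ is uniform and almost surely non-dyadic. Define $n_t$ by
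\[
q_{n_t}=\sum_{s<t}b_s2^{-s}+2^{-t}.
\]
This number has denominator $2^t$, so $n_1<n_2<\cdots$ and $n_t\ge t$. Moreover,
$|\theta-q_{n_t}|<2^{-t}$ and $\one[q_{n_t}\le\theta]=b_t$. Given $\theta$, the
adversary draws the instances $x_t\sim\nu_{n_t}$ independently.

Fix $t$ and condition on $b_1,\ldots,b_{t-1}$. This determines $n_1,\ldots,n_t$,
so $b_t$ is independent of $x_1,\ldots,x_t$ and the learner's randomness,
jointly. Write $n=n_t$ and consider the event
\[
E=\Big\{x_t\in A_n\setminus\bigcup_{m>n}A_m\Big\}\cap
\Big\{x_1,\ldots,x_{t-1}\notin\bigcup_{m\ge n}A_m\Big\}.
\]
Since $n_1<\cdots<n_t=n$, a union bound and \eqref{eq:greedy} give
\[
\Pbb(E)\ge\nu_n(A_n)-\sum_{m\ge n}\sum_{i<m}\nu_i(A_m)
\ge\epsilon-2^{1-n}\ge\epsilon-2^{1-t}.
\]
On $E$ we have $\phi(x_t)=q_n$, so $y_t=b_t$. Also on $E$, for $s<t$ the value
$\phi(x_s)\in\{0,q_1,\ldots,q_{n-1}\}$ is a multiple of $2^{-t}$ other than
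$q_n$. Thus $\theta$ and $q_n$ lie on the same side of it, and
$y_s=f_{q_n}(x_s)$. On $E$, the prediction $f_t(x_t)$ is therefore a function of
$x_1,\ldots,x_t$ and the learner's randomness alone, while the label is the
independent bit $b_t$. So the learner errs in round $t$ with probability at
least $\Pbb(E)/2\ge\epsilon/2-2^{-t}$. Average over $b_1,\ldots,b_{t-1}$ and sum
over $t\le T$.
\end{proof}

Together with the regret bound of Section~\ref{sec:regret}, these lemmas give
the characterization.

\begin{theorem}[{\cite[Theorem~3]{BSR26}}]\label{thm:main}
For a family $\Ucal$ of distributions on $\Xcal$, these three properties are
equivalent:
\begin{enumerate}
\item weak threshold learnability;
\item strong VC learnability;
\item generalized smoothness.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (3) holds. For each class of VC dimension $d$,
Theorem~\ref{thm:regret} below gives one algorithm with $\Reg_T=o(T)$, at a rate
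depending only on $d$ and $\rho$. This proves (2). It also proves (1), since on
consistent labels the regret is the expected number of mistakes.

Suppose that (3) fails. Take the class given by Lemmas~\ref{lem:greedy}
and~\ref{lem:search}, and any algorithm. For each $T$, some adversary forces
$\Reg_T\ge\epsilon T/2-1$, so (2) fails. Since $0\le M_T/T\le1$, the reverse
Fatou lemma gives
\[
\int_0^1\limsup_{T\to\infty}\frac{M_T(\theta)}{T}\,d\theta\ge\frac\epsilon2 .
\]
Hence $M_T(\theta)$ is not $o(T)$ for some fixed $\theta$, and (1) fails.
\end{proof}

\section{Regret Bounds without Coupling}\label{sec:regret}

In this section, $\Ucal$ is $(\mu_0,\rho)$-generalized smooth and $\Fcal$ has VC
dimension $d<\infty$. We will keep one hypothesis for each labeling of a tuple
$z\in\Xcal^N$. The disagreements that $z$ fails to detect are recorded by the
sets
\[
B_k(z)=\{w\in\Xcal^k:\text{some }f,g\in\Fcal\text{ agree at every }z_i
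\text{ and differ at every }w_j\}.
\]
Membership depends only on which labelings of $(z,w)$ are realized by $\Fcal$,
so it is jointly measurable in $z$ and $w$. We write $\mu_0^k$ for the product
measure, with $\mu_0^0(B_0(z))=1$. The first lemma chooses $z$, and involves no
adversary.

\begin{lemma}\label{lem:sample}
For every $N\ge1$ there is $z\in\Xcal^N$ such that
\[
\sum_{k=0}^N\binom{N+k}{k}\,\mu_0^k(B_k(z))\le(2N+1)^{2d+1}.
\]
\end{lemma}

\begin{proof}
Fix $k\le N$ and draw $u_1,\ldots,u_{N+k}$ independently from $\mu_0$. By the
Sauer--Shelah lemma, at most $(2N+1)^{2d}$ index sets have the form
$\{i:f(u_i)\ne g(u_i)\}$ with $f,g\in\Fcal$. By symmetry, all index sets of size
$k$ are equally likely to have this form. For $\{N+1,\ldots,N+k\}$, the
probability is $\Ebb_{z\sim\mu_0^N}[\mu_0^k(B_k(z))]$. Therefore
\[
\binom{N+k}{k}\,\Ebb_{z\sim\mu_0^N}\big[\mu_0^k(B_k(z))\big]\le(2N+1)^{2d}.
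\]
Sum over $k$, and choose $z$ for which the sum is at most its mean.
\end{proof}

The binomial weights in Lemma~\ref{lem:sample} are large enough to pay both for
the choice of $k$ rounds and for the adversary's densities in those rounds.

\begin{lemma}\label{lem:cover}
For all integers $N\ge T\ge1$ there is $\Hcal\subseteq\Fcal$ with
$|\Hcal|\le(N+1)^d$ such that, for every adaptive adversary,
\[
\Ebb\left[\sup_{f\in\Fcal}\min_{h\in\Hcal}\sum_{t=1}^T\one[f(x_t)\ne h(x_t)]\right]
\le(2d+1)\log_2(2N+1)+T\rho(T/N).
\]
\end{lemma}

\begin{proof}
Take $z$ from Lemma~\ref{lem:sample}, and let $\Hcal$ contain one representative
for each labeling of $z$ realized by $\Fcal$. The Sauer--Shelah lemma bounds its
size.

As $\rho(0)=0$, each $\mu_t$ has a density $p_t$ with respect to $\mu_0$. Since
$\Xcal$ is separable, we may take it jointly measurable in the past and the
point. Let $L=N/T$, and call round $t$ \emph{light} if $p_t(x_t)\le L$. Markov's
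inequality gives $\mu_0(p_t>L)\le T/N$, so $\mu_t(p_t>L)\le\rho(T/N)$. Thus the
rounds that are not light contribute at most $T\rho(T/N)$ in expectation.

For fixed rounds $t_1<\cdots<t_k$ and measurable $\psi:\Xcal^k\to[0,1]$, we have
\begin{equation}\label{eq:density}
\Ebb\big[\psi(x_{t_1},\ldots,x_{t_k})\,\one[t_1,\ldots,t_k\text{ are light}]\big]
\le L^k\int\psi\,d\mu_0^k.
\end{equation}
Indeed, condition on everything before the draw of $x_{t_k}$. The last variable
is then integrated against $p_{t_k}\one[p_{t_k}\le L]\,d\mu_0\le L\,d\mu_0$, and
induction on $k$ applies to $\int\psi(\cdot,w)\,d\mu_0(w)$.

Let $Z$ count the sets $\{t_1<\cdots<t_k\}\subseteq\{1,\ldots,T\}$ of light
rounds with $(x_{t_1},\ldots,x_{t_k})\in B_k(z)$, over all $k\ge0$. Since
$\binom TkL^k\le N^k/k!\le\binom{N+k}{k}$, inequality \eqref{eq:density} and
Lemma~\ref{lem:sample} give
\[
\Ebb Z\le\sum_{k=0}^T\binom TkL^k\,\mu_0^k(B_k(z))\le(2N+1)^{2d+1}.
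\]
If $f\in\Fcal$ differs from its representative on $D$ light rounds, then $Z$
counts all $2^D$ subsets of those rounds. Hence $D\le\log_2Z$ for all $f$ at
once, and $\Ebb\log_2Z\le(2d+1)\log_2(2N+1)$ by Jensen's inequality.
\end{proof}

It remains to run Hedge on $\Hcal$.

\begin{theorem}\label{thm:regret}
For all integers $N\ge T\ge1$ there is an algorithm such that, for every
adaptive adversary and every $n\le T$,
\[
\Reg_n\le R(T,N):=\sqrt{\tfrac12dT\ln(N+1)}+(2d+1)\log_2(2N+1)+T\rho(T/N).
\]
There is also a single algorithm, not depending on the horizon, whose regret
$\Reg_T$ is at most a function of $T$, $d$ and $\rho$ that is $o(T)$.
\end{theorem}

\begin{proof}
Run Hedge on the class $\Hcal$ of Lemma~\ref{lem:cover}. Its regret with respect
to $\Hcal$ is at most the first term. Over the first $n$ rounds, the best loss
in $\Hcal$ exceeds the best loss in $\Fcal$ by at most
$\sup_f\min_h\sum_{t\le T}\one[f(x_t)\ne h(x_t)]$, whatever the labels are. This
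gives the other two terms.

For the second claim, note that $R(T,T^2)=o(T)$ because $\rho(1/T)\to0$. Restart
the algorithm on consecutive blocks of length $2^j$, for $j=0,1,\ldots$, with
$N=4^j$. The first claim applies to each block conditionally on its past,
including an unfinished last block. Allowing a different comparator in each
block can only increase the regret. Hence
$\Reg_T\le\sum_{j:\,2^j\le T}R(2^j,4^j)=o(T)$.
\end{proof}

\section{Discussion}

The counting argument also gives the familiar rate for smooth adversaries. If
all densities are at most $1/\sigma$, take $N=\lceil T/\sigma\rceil$. Almost
surely every round is light, so the term involving $\rho$ disappears. For
$d\ge1$ the regret is then
$O\big(\sqrt{dT\log(2T/\sigma)}+d\log(2T/\sigma)\big)$, essentially the bound of
\cite[Theorem~3.1]{HRS24}. Markov's inequality applied to $Z$ similarly gives
the high-probability cover used in \cite[Section~4.2]{VBRS26}.

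Our algorithm uses $\mu_0$, as Theorem~\ref{thm:main} permits. The further
results of \cite{BSR26}, on unknown $\Ucal$, fragmentation numbers and privacy,
are separate from that theorem, and we have not reproved them.

\begin{thebibliography}{BHMvY21}

\bibitem[ABM19]{ABM19}
N.~Alon, R.~Bassily, and S.~Moran.
Limits of private learning with access to public data. \emph{NeurIPS}, 2019.

\bibitem[BDGR22]{BDGR22}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.

\bibitem[BDS55]{BDS55}
R.~G. Bartle, N.~Dunford, and J.~Schwartz.
Weak compactness and vector measures. \emph{Canad. J. Math.}, 7:289--305, 1955.

\bibitem[BHMvY21]{BHMvY21}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
A theory of universal learning. \emph{STOC}, 2021.

\bibitem[BK25]{BK25}
M.~Blanchard and S.~Kpotufe.
Distributionally-constrained adversaries in online learning.
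arXiv:2506.10293, 2025.

\bibitem[Bla25]{Bla25}
M.~Blanchard. Agnostic smoothed online learning. \emph{STOC}, 2025.

\bibitem[BP23]{BP23}
A.~Block and Y.~Polyanskiy.
The sample complexity of approximate rejection sampling with applications to
smoothed online learning. \emph{COLT}, 2023.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. \emph{COLT}, 2009.

\bibitem[BSR26]{BSR26}
M.~Blanchard, A.~Shetty, and A.~Rakhlin.
Characterizing online and private learnability under distributional constraints
via generalized smoothness. arXiv:2602.20585, 2026.

\bibitem[CL06]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[CY26]{CY26}
X.~Chen and Y.~Yu.
Agnostic smoothed online regression with adversarial responses.
arXiv:2609.32478, 2026.

\bibitem[HRS20]{HRS20}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty.
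Smoothed analysis of online and differentially private learning.
\emph{NeurIPS}, 2020.

\bibitem[HRS24]{HRS24}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty.
Smoothed analysis with adaptive adversaries. \emph{J. ACM}, 71(3), 2024.

\bibitem[HW87]{HW87}
D.~Haussler and E.~Welzl.
$\epsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem[Kec95]{Kec95}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KPW92]{KPW92}
J.~Koml\'os, J.~Pach, and G.~Woeginger.
Almost tight bounds for $\epsilon$-nets.
\emph{Discrete Comput. Geom.}, 7:163--173, 1992.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[RST11]{RST11}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
Online learning: Stochastic, constrained, and smoothed adversaries.
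\emph{NeurIPS}, 2011.

\bibitem[Sau72]{Sau72}
N.~Sauer. On the density of families of sets.
\emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem[She72]{She72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in
infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.

\bibitem[SSS95]{SSS95}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM J. Discrete Math.}, 8:223--250, 1995.

\bibitem[VBRS26]{VBRS26}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty.
Oracle-efficient and parameter-free agnostic smoothed online learning.
arXiv:2610.10499, 2026.

\bibitem[VC71]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

\end{thebibliography}

\appendix

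\section{Further remarks on generalized thresholds}\label{app:thresholds}

The definition displayed in \cite{BSR26} asks each threshold to have the form
$\one[\,\cdot\preceq x_0]$ with $x_0\in\Xcal$. Call such classes \emph{pointed}.
The lower bound in that paper uses irrational cuts of a family of sets indexed
by the rationals, so it works with Definition~\ref{def:thresholds}. The choice
matters only for the implications from property (1) of Theorem~\ref{thm:main}.

\paragraph{Pointed classes do not suffice on $\Nbb$.}
Let $\Ucal$ contain all distributions on $\Xcal=\Nbb$. It is not generalized
smooth, since it contains every point mass and $\mu_0(\{n\})\to0$ for any
$\mu_0$. But a pointed class on $\Nbb$ is countable. Enumerate it, and always
predict with the first member consistent with the past. This makes finitely many
mistakes on any sequence labeled by a member of the class. By bounded
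convergence, the expected number of mistakes is $o(T)$.

\paragraph{Pointed classes suffice on uncountable standard Borel spaces.}
Any two such spaces are Borel isomorphic \cite[Theorem~15.6]{Kec95}, so we may
assume $\Xcal=[0,1]^2$. Each $\nu_n$ gives positive mass to at most countably
many of the disjoint segments $\{a\}\times[0,1]$. Choose a segment that is null
for all $\nu_n$, and on it redefine the map of Lemma~\ref{lem:search} by
$\phi(a,\theta)=\theta$. Now $f_\theta=\one[\,\cdot\preceq(a,\theta)]$ for the
preorder induced by $\phi$, so the class is pointed. The samples almost surely
avoid the segment, so the lower bound is unchanged.

\end{document}
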